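# Koopman Meets the Data-Rate Theorem: The Exact Cost of Quantized Control for Almost Every Hyperbolic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman models learned from quantized data are used to control nonlinear plants whose inputs are also quantized. This article determines the best long-run cost that such a loop can robustly attain. We consider plants of any dimension with a prescribed finite input set, where each input maps a convex state constraint set hyperbolically across itself. For almost every such plant, in the sense of prevalence, we give necessary conditions and sufficient conditions for achieving an average cost at a given data rate. They differ only in the strictness of their inequalities. When the channel carries every input and the plant is not exactly at the stabilizability threshold, the optimal cost of almost every plant is $\sup_{\beta>0}-P(\beta)/\beta$, where $P(\beta)$ is the growth rate of a *linear* cost-weighted Koopman operator. For these plants, Extended Dynamic Mode Decomposition (EDMD) with dither quantized data and a fine indicator dictionary recovers this cost as the data size and then the state word-length grow. It also yields an asymptotically optimal feedback. An example shows that "almost every" cannot be removed.

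## I. Introduction

Koopman operator methods replace a nonlinear system by linear dynamics on observables. The linear model can be fitted by EDMD [2] and used for predictive control [3], [4]. On hardware with limited bandwidth, states and inputs pass through quantizers. Ataei, Maity, and Goswami [1] analyzed how dither quantization perturbs the fitted matrices and studied the closed-loop cost numerically. Their work raises two questions. What is the best cost that quantized inputs allow? Can a Koopman model learned from quantized data attain it?

Data-rate theorems give the smallest rate that stabilizes a linear [5], [6] or nonlinear [7], [8] system. They let the designer choose the input values, and they do not optimize a cost. Rate–cost bounds are known for linear stochastic systems [9], and quantized feedback for linear systems has been studied through its chaotic dynamics [10], [11]. Convergence of finite models for average-cost control is known under ergodicity conditions [12] that deterministic plants generally violate. We know of no exact expression for the optimal cost of a nonlinear plant with a prescribed input quantizer.

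This paper makes three contributions for hyperbolic plants (Assumption 1).

(i) For almost every plant, Theorem 1 characterizes the robustly achievable pairs of rate and cost, apart from cases of equality.

(ii) For almost every plant off the stabilizability threshold, Theorem 2 expresses the optimal cost through a linear Koopman operator.

(iii) For the same plants, Theorem 3 shows that an eigenvalue bound, an average-cost design, and a worst-case design, all computed from a dither quantized EDMD model, converge to this cost.

Section II collects background, Section III states the problem, and Section IV presents the results. Sections V and VI treat an example and a special case, and Section VII concludes. The longer proofs are in the Appendix.

*Notations:* Logarithms are natural, and $|\cdot|$ is the maximum norm or the cardinality of a set. For a cube $B$, $kB$ is the concentric cube with $k$ times the side. The positive constant $C$ may change from line to line.

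## II. Background

### A. Koopman operators with quantized inputs

Consider
$$x_{t+1}=f_{u_t}(x_t),\qquad x_t\in\mathcal M\subset\mathbb R^n,\quad u_t\in\mathcal U,$$
where $\mathcal M$ is compact and $\mathcal U$ is the finite set of levels of the input quantizer. The plant is $f=(f_u)_{u\in\mathcal U}$, with $f_u\in C^r(\mathcal M,\mathbb R^n)$ for a fixed $1\le r\le\infty$. The stage cost $c(x,u)$ is continuous.

Let $\mathcal K_u\varphi(x)=\varphi(f_u(x))$ if $f_u(x)\in\mathcal M$, and $0$ otherwise. For $\beta\ge0$, define
$$\mathcal L_\beta=\sum_{u\in\mathcal U}e^{-\beta c(\cdot,u)}\mathcal K_u,\qquad P(\beta)=\lim_{T\to\infty}\frac1T\log\int_{\mathcal M}\mathcal L_\beta^T1\,dx. \tag{1}$$
The limit is shown to exist in Section IV-B.

### B. Dither quantization

A $b$-bit uniform quantizer with fixed range has resolution $\epsilon\propto2^{-b}$. With subtractive uniform dither and no saturation, the decoded state is $\tilde x=x+e$. The errors $e$ are independent of the signal and of each other, and uniform on $[-\epsilon/2,\epsilon/2]^n$ [13].

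### C. Approximation of the Koopman operators via EDMD

The data are independent triples $(\tilde x,u,\tilde x^+)$, where $(x,u)$ is uniform on $\mathcal M\times\mathcal U$ and $x^+=f_u(x)$. Take a grid of side $\delta_b$, with $\delta_b/\epsilon\to0$ as $b\to\infty$. The dictionary consists of the indicators of the grid cells $D_i$ whose $\epsilon$-neighborhoods lie in $\mathcal M$. Let $z_i$ be the center of $D_i$.

As in [4], one matrix is fitted for each input. Least squares returns the empirical transition frequencies. As the data size grows, they converge almost surely to
$$A_u(i,k)=\Pr(\tilde x^+\in D_k\mid\tilde x\in D_i,\ u). \tag{2}$$

### D. Entropy and prevalence

Let $\mathcal S$ be the shift on $\mathcal U^{\mathbb Z}$, and let $h(\mu)$ be the entropy rate of an $\mathcal S$-invariant probability $\mu$. We use three standard facts [15], [16].

- **(F1)** The function $h$ is affine and upper semicontinuous. For continuous $\varphi$, $\frac1T\log\sum_{w\in\mathcal U^T}\exp\sum_{t<T}\varphi(\mathcal S^t\mathbf u_w)$ tends to $\max_\mu[h(\mu)+\int\varphi\,d\mu]$, where $\mathbf u_w$ is any extension of the word $w$.
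- **(F2)** Every invariant $\mu$ is a weak limit of ergodic measures whose entropies tend to $h(\mu)$.
- **(F3)** Let $\nu_T$ be uniform on at least $e^{sT-o(T)}$ sequences with distinct words $u_0\cdots u_{T-1}$. Then every weak limit of $\frac1T\sum_{t<T}\mathcal S^t_*\nu_T$ is invariant and has entropy at least $s$.

A property holds for *almost every* plant [14] if its exceptions lie in a Borel set $\mathcal Z$ for which some compactly supported random perturbation $\omega$ satisfies $\mathbb P(f+\omega\in\mathcal Z)=0$ for every $f$. Such a property holds on a $C^r$-dense set.

## III. Problem Statement

A pair $(R,v)$ is *robustly achievable* if there are a horizon $H$, a codebook of at most $e^{RH}$ words in $\mathcal U^H$, and a nonempty compact $E\subset\operatorname{int}\mathcal M$ with the following property. From every $x_0\in E$, some codeword gives
$$x_1,\dots,x_H\in\operatorname{int}\mathcal M,\qquad x_H\in\operatorname{int}E,\qquad\sum_{t<H}c(x_t,u_t)<vH. \tag{3}$$

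Choosing a codeword every $H$ steps is then a predictive controller with terminal set $E$, rate $R$, and average cost at most $v$. By compactness, (3) holds with uniform margins. It therefore survives small disturbances, measurement errors, and changes of $f$.

Let $V^\star$ be the infimum of the $v$ for which $(\log|\mathcal U|,v)$ is robustly achievable, with $\inf\emptyset=\infty$. The problem is to find the achievable pairs, to compute $V^\star$, and to attain it using only (2) and the stage cost.

## IV. Optimal Control with Quantized Inputs and Data

Write $x=(\xi,\eta)\in\mathbb R^d\times\mathbb R^{n-d}$, with $1\le d\le n$, and correspondingly $f_u=(F_u,G_u)$. Give the factors any norms and set $\|x\|=\max(\|\xi\|,\|\eta\|)$. Let $\mathcal M=X\times Y$, where $X$ and $Y$ are compact and convex with nonempty interior. The factor $Y$ is absent if $d=n$.

**Assumption 1 (Hyperbolicity).** For all $u$ and $\eta$, the map $F_u(\cdot,\eta)$ is injective with invertible derivative, $X\subset F_u(\operatorname{int}X,\eta)$, and $G_u(\mathcal M)\subset\operatorname{int}Y$. The map $\Theta_u:\mathcal M\to\operatorname{int}\mathcal M$ defined by
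$$\Theta_u(\xi',\eta)=(\xi,\eta')\iff f_u(\xi,\eta)=(\xi',\eta')$$
satisfies $\|D\Theta_u\|<1$.

This condition is open in $C^1$. It holds on suitable large sets for $x^+=Ax+Bu$ when $A$ is unstable and has no eigenvalue on the unit circle. It also holds near any unstable hyperbolic equilibrium if the input levels are small enough. All plants below satisfy Assumption 1.

Each $\mathbf u\in\mathcal U^{\mathbb Z}$ has exactly one two-sided trajectory in $\mathcal M$ (Appendix A). Let $\pi(\mathbf u)$ be its state at time $0$. The unstable subspace there is the graph of a matrix $\Gamma(\mathbf u)$. Put
$$\chi(\mathbf u)=\log\big|\det\big(\partial_\xi F_{u_0}+\partial_\eta F_{u_0}\Gamma(\mathbf u)\big)\big|,\qquad\bar c(\mathbf u)=c(\pi(\mathbf u),u_0),$$
with derivatives taken at $\pi(\mathbf u)$. Then $\chi(\mu)=\int\chi\,d\mu$ is the sum of the positive Lyapunov exponents, and $c(\mu)=\int\bar c\,d\mu$ is the mean cost.

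### A. The rate–cost region

**Theorem 1 (Rate–cost result).**

(a) For every plant, if $(R,v)$ is robustly achievable, then some invariant $\mu$ satisfies
$$\chi(\mu)\le\min\{h(\mu),R\},\qquad c(\mu)\le v. \tag{4}$$

(b) For almost every plant, $(R,v)$ is robustly achievable whenever some invariant $\mu$ satisfies both inequalities in (4) strictly.

*Proof.* See Appendix C. ∎

Thus the inputs must have at least as much entropy as the plant generates along the trajectories they produce. A typical plant imposes no further restriction.

**Remark 1.** The proof of (b) builds on two ideas from fractal geometry. One is the second-moment transversality method [20], [21], with localized perturbations as in [22]. The other is the random construction of recurrent compact sets by Moreira and Yoccoz [23], applied to horseshoes in [24]. The argument here permits any number of unequal expansion rates, arbitrarily weak expansion, and stable modes. It assumes no transversality condition.

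### B. The Koopman formula

Define
$$V_{\mathcal K}=\sup_{\beta>0}\,-\frac{P(\beta)}{\beta}.$$

**Theorem 2 (Optimal cost).**

(a) For every plant and Lebesgue-almost every $x_0$, every input sequence that keeps the state in $\mathcal M$ satisfies $\liminf\frac1T\sum_{t<T}c(x_t,u_t)\ge V_{\mathcal K}$. Hence $V^\star\ge V_{\mathcal K}$. If $P(0)<0$, both are infinite.

(b) For almost every plant with $P(0)>0$,
$$V^\star=V_{\mathcal K}=\min\{c(\mu):h(\mu)\ge\chi(\mu)\}. \tag{5}$$

*Proof.* Expand $\mathcal L_\beta^T1$ over input words. Formula (9), Lemma 2, and (F1) show that the limit in (1) exists and that
$$P(\beta)=\max_\mu\,[h(\mu)-\chi(\mu)-\beta c(\mu)]. \tag{6}$$
With $s=1/\beta$, the minimax theorem gives
$$V_{\mathcal K}=\min_\mu\sup_{s>0}\,[c(\mu)+s(\chi(\mu)-h(\mu))].$$
This is the last expression in (5), and it is infinite if $P(0)<0$.

Let $v<V_{\mathcal K}$, and choose $\beta$ with $P(\beta)+\beta v<0$. The states that can stay in $\mathcal M$ for $T$ steps at total cost at most $vT$ have volume at most $e^{\beta vT}\int\mathcal L_\beta^T1\,dx$. This is summable in $T$, so the Borel–Cantelli lemma gives the first claim. The set $E$ in (3) has positive volume, which completes (a).

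Now let $P(0)>0$ and $v>V_{\mathcal K}$. Mix a minimizer in (5) with a small multiple of a maximizer in (6) at $\beta=0$. The mixture has $\chi(\mu)<h(\mu)\le\log|\mathcal U|$ and $c(\mu)<v$. Theorem 1(b) applies. ∎

**Remark 2.** Linear eigenproblems are known to solve control problems whose cost includes an entropy penalty [17]. There is no such penalty in (5). Its closest analogues are the optimality of random tree codes [18] and the ground-state energy of a polymer on a random tree [19]. Those results rely on independent randomness on the branches, whereas here one deterministic plant generates the whole tree.

### C. Recovering the optimum from quantized data

Three values can be computed from (2), each being $\infty$ if its problem is infeasible.

1. *Eigenvalue bound.* Let $L_\beta(i,k)=\sum_ue^{-\beta c(z_i,u)}A_u(i,k)$. Set $V_b^{\rm eig}=\sup_{\beta>0}-\beta^{-1}\log\operatorname{spr}L_\beta$, where $\operatorname{spr}$ is the spectral radius.

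2. *Average-cost design.* Let $V_b^{\rm avg}$ be the minimum of $\sum m(i,u)c(z_i,u)$ over probability vectors $m$ with $\sum_{i,u}m(i,u)A_u(i,k)=\sum_um(k,u)$ for all $k$.

3. *Worst-case design.* Choose a nonempty set $\mathcal I$ of cells, a feedback $\mathsf u:\mathcal I\to\mathcal U$, and $\Psi:\mathcal I\to\mathbb R$. For each $i\in\mathcal I$, require $\sum_{k\in\mathcal I}A_{\mathsf u(i)}(i,k)=1$ and
$$c(z_i,\mathsf u(i))+\Psi(k)\le v+\Psi(i)\quad\text{whenever }A_{\mathsf u(i)}(i,k)>0. \tag{7}$$
Let $V_b^{\rm wc}$ be the least feasible $v$.

**Theorem 3 (Quantized data result).** For every plant, $V_b^{\rm eig}\le V_b^{\rm avg}\le V_b^{\rm wc}$ and
$$V_{\mathcal K}\le\liminf_{b\to\infty}V_b^{\rm eig},\qquad\limsup_{b\to\infty}V_b^{\rm wc}\le V^\star.$$
Hence all three values converge to $V^\star$ for almost every plant with $P(0)\ne0$.

Suppose $V_b^{\rm wc}<\infty$. Apply its optimal feedback to the true plant using dither quantized measurements, with $\tilde x_0$ in a cell of $\mathcal I$. Almost surely, the state stays in $\mathcal M$ and the long-run average cost is at most $V_b^{\rm wc}+o(1)$ as $b\to\infty$.

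*Proof.* See Appendix D. ∎

**Remark 3.** The worst-case design treats (2) as a symbolic abstraction [27]. It uses only which entries are positive and which rows sum to one. For fixed $b$, it is therefore recovered exactly from finitely many samples, almost surely. Dither enters the lower bound by making the model error asymptotically independent of the state. Undithered cell models can have spurious eigenvalues [26].

## V. Case Study: A Uniform Input Quantizer

Take $x^+=2x+u$ on $\mathcal M=[-17,17]$, with five-bit inputs $\mathcal U=\{-16,\dots,15\}$ and $c=x^2$.

**Proposition 1.** This plant has $V^\star\ge1/12$ and $V_{\mathcal K}<0.059$. Almost every plant in a $C^1$-neighborhood of it has $V^\star<0.06$.

*Proof.* For any inputs, $x_t\equiv2^tx_0\pmod 1$. This sequence is equidistributed for almost every $x_0$, so the average cost is at least $1/12$.

Every sequence with $x_t\in(2^ty+\mathbb Z)\cap[-3,3]$ is a trajectory. Let $\vartheta(y)=\sum_{k\in\mathbb Z}e^{-\beta(y+k)^2}$. For $\beta\ge1$, the terms with $|y+k|>3$ make up a fraction at most $2\sum_{k\ge3}e^{1/4-k^2}<0.0004$ of this sum. Therefore
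$$\int\mathcal L_\beta^T1\,dx\ge e^{-0.001T}\int_0^1\prod_{t<T}\vartheta(2^ty)\,dy\ge e^{-0.001T}(\pi/\beta)^{T/2}.$$
The last step holds because $\vartheta$ has mean $\sqrt{\pi/\beta}$ and positive Fourier coefficients.

For $\beta\ge1$ this gives $-P(\beta)/\beta\le e^{0.002}/(2\pi e)<0.059$. For $\beta\le1$, we have $P(\beta)\ge P(1)>0$. By Lemma 2, a small $C^1$ perturbation changes $P(\beta)$ by at most $\gamma(1+\beta)$, with $\gamma$ arbitrarily small. Theorem 2(b) finishes the proof. ∎

The constant $1/12$ is the familiar variance of uniform quantization error. An arbitrarily weak typical nonlinearity lowers the optimal cost to about $1/(2\pi e)$ or less, which is the corresponding constant for ideal vector quantization.

## VI. Special Case: Stabilization Without a Cost

**Corollary 1.** Let $x^+=Ax+Bu$ satisfy Assumption 1, and let $\chi_A=\sum\log|\lambda_i|$, summed over the unstable eigenvalues of $A$. If $\min\{R,\log|\mathcal U|\}>\chi_A$, almost every $C^1$-nearby plant can be robustly confined to $\mathcal M$ at rate $R$. If the reverse strict inequality holds, no nearby plant can.

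*Proof.* By Lemma 2, $\chi(\mu)$ is uniformly close to $\chi_A$ for nearby plants. Apply Theorem 1 with $c=0$, taking $\mu$ to be the uniform product measure in part (b). ∎

When $d=n$, the states that can be kept in $\mathcal M$ form the attractor of the iterated function system $\{f_u^{-1}\}$. Theorem 2 shows that this attractor has nonempty interior for almost every plant with $P(0)>0$. Within affine families, nonempty interior has been proved under stronger conditions [25]. The present result needs nonlinear perturbations and does not settle the affine case.

## VII. Conclusions

For almost every hyperbolic plant off the threshold $P(0)=0$, a linear Koopman operator determines the optimal long-run cost under a prescribed input quantizer. A model learned from dither quantized data attains this cost asymptotically. The model has one matrix per input and an indicator dictionary, so it differs from the lifted time-invariant predictor of [1]. We obtain no convergence rate and no lower bound on the size of the operating region $E$.

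## Appendix

### A. Some useful results on trajectories

Fix a plant $f$. A *$\rho$-trajectory* with inputs $u_0,\dots,u_{T-1}$ is a sequence $x_0,\dots,x_T\in\mathcal M$ with $x_{t+1}=g_t(x_t)$, where $\|g_t-f_{u_t}\|_{C^1}\le\rho$.

**Lemma 1.** There are $\rho_*>0$, $\lambda<1$, $C_0$, and a compact $\mathcal M_0\subset\operatorname{int}\mathcal M$ such that $\rho_*$-trajectories have the following properties.

(a) The maps $g_t$ and any $(\eta_0,\xi_T)\in Y\times X$ determine exactly one trajectory. It has $x_t\in\mathcal M_0$ for $0<t<T$.

(b) For two trajectories with the same inputs and maps $g_t,g_t'$, write $\Delta$ for differences and put $s_k=\|g_k(x_k')-g_k'(x_k')\|$. For $0\le t<T$,
$$\max\{\|\Delta\xi_t\|,\|\Delta\eta_{t+1}\|\}\le\max\{\lambda^{t+1}\|\Delta\eta_0\|,\lambda^{T-t}\|\Delta\xi_T\|\}+C_0\sum_k\lambda^{|t-k|}s_k. \tag{8}$$

(c) Suppose $\|x_t-x_s\|\le\delta$ with $s<t$. Suppose also that the maps are uniformly within $\delta$ of those of a plant $f'$ with $\|f'-f\|_{C^1}\le\rho_*$. Then $x_s$ and $x_t$ are within $C_0\delta$ of $\pi_{f'}(\mathbf u)$, where $\mathbf u$ repeats $u_s\cdots u_{t-1}$ periodically.

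*Proof.* For small $\rho_*$, the maps $\Theta_t$ associated with $g_t$ are $\lambda$-contractions into a fixed compact product subset of $\operatorname{int}\mathcal M$. The equations $(\xi_t,\eta_{t+1})=\Theta_t(\xi_{t+1},\eta_t)$ then have a unique solution by the contraction principle. This proves (a) and its two-sided version.

Let $m_t$ be the left side of (8), with $m_{-1}=\|\Delta\eta_0\|$ and $m_T=\|\Delta\xi_T\|$. The first component of $g_t(\cdot,\eta)$ is uniformly bi-Lipschitz, so
$$m_t\le\lambda\max\{m_{t-1},m_{t+1}\}+Cs_t.$$
Iterate this inequality, moving each time to the larger neighbor. Index $k$ cannot be reached in fewer than $|t-k|$ moves, which gives (b).

For (c), apply (b) on $[s,t]$ to the given trajectory and the periodic one. Then $m=\max\{\|\Delta\xi_s\|,\|\Delta\eta_t\|\}$ satisfies $m\le\lambda(m+\delta)+C\delta$. ∎

Fix the maps and $\eta_0$. By Lemma 1 and the implicit function theorem, $x_t$ lies on a $C^1$ graph $\eta=\psi_t(\xi)$ of slope at most $1$, determined by the maps before time $t$. For $s\le t$, $\xi_s$ is an injective $C^1$ function of $\xi_t$ with invertible derivative. Put $J_{s,t}=|\det\partial\xi_t/\partial\xi_s|$, computed along the graph. Changing variables gives
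$$\int_{\{x_0:\ x_0,\dots,x_T\in\mathcal M\}}e^{-\beta\sum c}\,dx_0=\int_Y\int_Xe^{-\beta\sum c}\,J_{0,T}^{-1}\,d\xi_T\,d\eta_0. \tag{9}$$

**Lemma 2.** The functions $\chi$ and $\bar c$ are continuous. For each $\gamma>0$ there are $\rho>0$ and $C$ such that
$$\Big|\log J_{0,T}-\sum_{t<T}\chi(\mathcal S^t\mathbf u)\Big|\le C+\gamma T,\qquad\Big|\sum_{t<T}\big(c(x_t,u_t)-\bar c(\mathcal S^t\mathbf u)\big)\Big|\le C+\gamma T.$$
This holds for every $\rho$-trajectory, every extension $\mathbf u$ of its inputs, and every initial graph of slope at most $1$.

*Proof.* By (8), a state at least $k$ steps from both ends is within $C(\lambda^k+\rho)$ of $\pi(\mathcal S^t\mathbf u)$. Apply the same recursion to the linearized equations. It shows that the slope at time $t$ is determined within $2\lambda^k$ by the derivatives at the preceding $k$ steps. This gives the existence and continuity of $\Gamma$. By uniform continuity, corresponding one-step terms differ by at most $\gamma$, except at boundedly many times near the ends. ∎

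### B. A random perturbation of the plant

For $j\ge1$, let $\ell_j=j^{-100}$ and $a_j=e^{-\sqrt j}$. A *level-$j$ cube* is a cube of the grid of side $\ell_j$ that meets $\mathcal M$. Rescale one smooth bump function to obtain $0\le\phi_B\le1$, equal to $1$ on $3B$ and supported in $4B$. Define
$$\omega_u=\sum_j\ \sum_{B\text{ of level }j}a_j\big(\zeta_{j,B,u}+\alpha_{j,B}\,\zeta'_{j,B,u}\big)\phi_B. \tag{10}$$
All coefficients are independent. The $\zeta$ and $\zeta'$ are uniform on $[-1,1]^n$. The variable $\alpha_{j,B}$ equals $1$ with probability $j^{-2}$ and is $0$ otherwise. A cube is *active* if $\alpha_{j,B}=1$.

Since $\sum_ja_j\ell_j^{-k}<\infty$ for every $k$, the law $\mathbb P$ of $\omega$ has compact support in $C^\infty$. Every use of "almost every" below refers to this perturbation.

**Lemma 3.** For almost every plant, $\pi$ is injective on periodic sequences. For such a plant, let $\mu$ be ergodic with $h(\mu)>0$, and let $p$ be the image of a periodic sequence. Then $\mu(\pi=p)=0$.

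*Proof.* Suppose injectivity fails. The state–input pairs on the two closed trajectories are the edges of a finite strongly connected graph. Some state has two outgoing edges. Take a simple cycle through that state, and follow another outgoing edge by a shortest path back to the cycle.

The last edge $(z,u)$ of this path differs from all other edges of the cycle and path. For large $j$, a level-$j$ cube $B\ni z$ therefore has no other of these edges with input $u$ starting in $5B$. Changing $\zeta_{j,B,u}$ moves the endpoint of the path and leaves the cycle and the rest of the path unchanged.

Fix the two input words, the position of re-entry on the cycle, $j$, $B$, and all other coefficients. Then at most one value of $\zeta_{j,B,u}$ produces the configuration. There are countably many discrete choices, so the first claim follows.

Suppose $\mu(\pi=p)>0$. By recurrence, almost every $\mathbf u$ with $\pi(\mathbf u)=p$ has $\pi(\mathcal S^t\mathbf u)=p$ for arbitrarily large $t$. By injectivity, $u_0u_1\cdots$ is then the periodic sequence of $p$. Ergodicity forces $h(\mu)=0$. ∎

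### C. Proof of Theorem 1

#### 1) The converse

Let $T$ be a multiple of $H$. Iterating (3), at most $e^{RT}$ words serve all of $E$ for $T$ steps at cost below $vT$. Extend each word that is used to a sequence $\mathbf u$. By (9) and Lemma 2, it has $\sum_{t<T}\bar c(\mathcal S^t\mathbf u)\le vT+o(T)$, and it serves a set of volume at most $\exp(-\sum_{t<T}\chi(\mathcal S^t\mathbf u)+o(T))$.

The integer part of $\sum_{t<T}\chi(\mathcal S^t\mathbf u)$ takes $O(T)$ values. Since $E$ has positive volume, some value $s_TT$ is shared by at least $e^{s_TT-o(T)}$ words. Along a subsequence, $s_T\to s\le R$. Fact (F2) gives a measure with $h(\mu)\ge s=\chi(\mu)$ and $c(\mu)\le v$. This proves (a).

#### 2) Reduction of achievability to a local statement

Let $\mathcal A$ be the open set of plants for which $(R,v)$ is robustly achievable. Let $f^0$ satisfy the conclusion of Lemma 3, and suppose that (4) holds strictly for $f^0$ and some $\mu$. We construct an open $C^1$-ball $\mathcal N$ around $f^0$ such that
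$$\mathbb P(f^1+\omega\in\mathcal N\setminus\mathcal A)=0\quad\text{for every }f^1. \tag{11}$$
By separability, countably many such balls cover all these $f^0$. It suffices to consider rational $(R,v)$, so (11) proves (b).

#### 3) The codebook

Apply Lemmas 1 and 2 at $f^0$. By (F2), we may take $\mu$ ergodic. Choose $\gamma>0$ with
$$10\gamma<\min\{h(\mu)-\chi(\mu),\ R-\chi(\mu),\ v-c(\mu)\}.$$
Let $L_0$ be a large integer depending only on $f^0$, specified in Lemma 4. Let $\Pi$ be the finite set of points $\pi(\mathbf u)$ with $\mathbf u$ of period at most $L_0$. By Lemma 3, for any $\gamma_1>0$ there is $\rho_0>0$ with $\mu(\operatorname{dist}(\pi,\Pi)\le3\rho_0)<\gamma_1$.

For large $L$, the Shannon–McMillan and ergodic theorems give at least $e^{(h(\mu)-\gamma)L}$ words of length $L$, each with an extension $\mathbf u$ such that:

- the averages of $\chi$ and $\bar c$ over $[0,L)$ are within $\gamma$ of their means;
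- at most $\gamma_1L$ times in $[0,L)$ have $\operatorname{dist}(\pi(\mathcal S^t\mathbf u),\Pi)\le3\rho_0$.

*Mark* these times. Also mark the first and last $k_0$ times, where $\lambda^{k_0}\operatorname{diam}\mathcal M<\rho_0$. For small $\gamma_1$ and large $L$, there are at most $e^{\gamma L}$ possibilities for the marked times and the inputs at them. Hence at least $e^{(h(\mu)-2\gamma)L}$ words share both. Put $\bar J=e^{(\chi(\mu)+3\gamma)L}$ and keep a set $\mathcal W$ of $\lceil2\bar J\rceil$ of these words. Then $|\mathcal W|\le e^{RL}$.

Choose $j_0$ with $\ell_{j_0}$ sufficiently small relative to $\rho_0$. Then choose $\rho$ sufficiently small relative to $\ell_{j_0}$ and the radii in Lemmas 1 and 2. Let $\mathcal N$ be the ball of radius $\rho$. On every $2\rho$-trajectory whose input is a concatenation of words of $\mathcal W$:

- **(W1)** each word contributes a Jacobian at most $\bar J\le|\mathcal W|/2$ and a cost below $vL$;
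- **(W2)** at unmarked times, the state is at distance at least $\rho_0$ from $\Pi$.

Two concatenations can differ only at unmarked times.

#### 4) Random paths and their densities

Fix $f^1$ and a large level $j$. Let $g=f^1+\omega$, and let $f'$ be $g$ with the $\zeta'$ terms of level $j$ removed. Put
$$M=jL,\qquad\tau=\lceil\sqrt j\rceil L,\qquad\ell=\ell_j,\qquad\sigma=a_j/10.$$
Constants below do not depend on $j$. We write $\mathbb E'$ for expectation over $\omega$, restricted to the event $f'\in\mathcal N$.

For $f'\in\mathcal N$, define a random *path* on $[-M,3M]$ from the following independent data.

- Its input is a concatenation of independent uniform words of $\mathcal W$.
- The value $\eta_{-M}$ is fixed, and $\xi_{3M}$ is uniform on $X$.
- It follows $f'$, except that $(0,\sigma\kappa_1)$ is added on arrival at time $\tau$ and $(0,\sigma\kappa_2)$ on arrival at time $2M+\tau$. The kicks $\kappa_1,\kappa_2$ are uniform on $[0,1]^{n-d}$.

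Lemma 1(a) determines the path. Its law is denoted by $\mathsf P$, with expectation $\mathsf E$. The kicks are auxiliary and spread the path in the stable directions.

**Lemma 4.** Fix the data of two paths with the same kicks, whose inputs first differ at time $s$. Then, for $\delta\le\rho$,
$$\mathbb P\big(f'\in\mathcal N,\ \|\xi_s-\xi_s'\|\le\delta\big)\le C\delta^d.$$

*Proof.* We may assume that the event is nonempty. Let $B$ be a level-$j_0$ cube containing the state $x_s$ computed for $f^0$. The states $x_s,x_s'$ lie on a common graph, and they move by at most $C\rho$ as $f'$ ranges over $\mathcal N$. Thus both always lie in $3B$. By (W2) and Lemma 1(c), neither path is in $5B$ at a time $t$ with $0<|t-s|\le L_0$.

Let $u$ be the first path's input at time $s$. Vary only the first $d$ coordinates $z$ of $a_{j_0}\zeta_{j_0,B,u}$. Compare two values that keep $f'\in\mathcal N$, and put $\theta=C\lambda^{L_0}$. The second path has a different input at time $s$, so (8) gives $\|\Delta\xi_s'\|\le\theta\|\Delta z\|$.

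For the first path, apply (8) on $[-M,s]$ and on $[s+1,3M]$:
$$\|\Delta x_s\|\le\|\Delta\xi_s\|+\theta\|\Delta z\|,\qquad\|\Delta\xi_{s+1}\|\le\|\Delta\eta_{s+1}\|+\theta\|\Delta z\|.$$
At the remaining step, $\|\Delta x_{s+1}-(\Delta z,0)\|\le C\|\Delta x_s\|$. Together these give
$$\|\Delta z\|\le C\|\Delta\xi_s\|+C\theta\|\Delta z\|.$$
The constants here depend only on $f^0$. Choosing $L_0$ large therefore gives $\|\Delta z\|\le C\|\Delta(\xi_s-\xi_s')\|$. The event thus confines $z$ to a set of diameter $C\delta$, and $z$ has a bounded density. ∎

**Lemma 5.** Let $p$ be the conditional density of $\xi_t$ given the kicks and the inputs before time $t$. Then $\mathbb E'\mathsf E\int p^2\le C$. If we also condition on $k$ consecutive words that begin at least $k'$ whole words after $t$, the bound becomes $C(1+2^{-k'}|\mathcal W|^k)$.

*Proof.* Let $p_w^t$ be the density of $\xi_t$ given the kicks and the whole input $w$. Then $\int p^2$ is the average of $\int p_w^tp_{w'}^t$ over two conditionally independent inputs. Let $s$ be the first time at which they differ, with $s=3M$ if they agree. Let $m$ be the number of whole words in $[t,s)$.

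Both paths have the same map $\xi_s\mapsto\xi_t$. A change of variables and (W1) give
$$\int p_w^tp_{w'}^t\le C\bar J^{\,m}\int p_w^sp_{w'}^s.$$
If $w=w'$, the last integral is $1/\operatorname{vol}X$. Otherwise, since the densities are bounded, it is the limit of $\mathsf P(\|\xi_s-\xi_s'\|\le\delta)/\operatorname{vol}\{\|\xi\|\le\delta\}$ as $\delta\to0$, with independent terminal values. Lemma 4 and Fatou's lemma bound its $\mathbb E'$-expectation by $C$.

The inputs agree on the first $m$ whole words with probability $|\mathcal W|^{-m}$. Under the extra conditioning this remains true for $m\le k'$, and the probability is at most $|\mathcal W|^{k-m}$ for larger $m$. Sum over $m$, using $\bar J\le|\mathcal W|/2$. ∎

#### 5) Construction of the recurrent set

The plan is to give each state of $E$ many independent chances of returning to $E$. In this part, distances use $|\cdot|$. Call $x_{\tau-1}$ the *launch point* of a path, and its level-$j$ cube the *launch cube*. An event is *negligible* if its $\mathbb E'\mathsf P$-probability tends to $0$ as $j\to\infty$.

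*Step 1: Paths do not revisit their launch point.* Suppose $|x_s-x_t|\le4\ell$ with $s<t$. By Lemma 1(c), $x_t$ is within $C\ell$ of a point determined by $f'$ and the inputs before $t$. Lemma 5 and the Cauchy–Schwarz inequality bound the probability by $C\ell^{1/2}$. Since $M\ell^{1/2}\to0$, outside a negligible event we have
$$|x_t-x_{\tau-1}|>4\ell\qquad(0\le t\le2M,\ t\ne\tau-1). \tag{12}$$

*Step 2: The law of $x_\tau$ is spread out at scale $\sigma$.* Recompute $x_\tau$ using only the data before time $M$ and a fixed value of $\xi_M$. By (8), the result is within $\sigma$ of $x_\tau$. Let $Q$ be the cube of the $\sigma$-grid containing it.

The *class* of a path consists of $Q$ and the inputs before $\tau$. It is independent of $\kappa_2$ and of the inputs from time $M$ on. By (8), launch points of paths in one class differ by at most $C\sigma$.

Given the inputs before $\tau$, we have
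$$x_\tau=(\xi_\tau,\ \psi(\xi_\tau)+\sigma\kappa_1)$$
for a fixed graph $\psi$ of slope at most $1$. Hence at most $C\sigma^{-d}$ cubes $Q$ are possible. Those of conditional probability below $\sigma^d/j$ carry total probability at most $C/j$.

Given also $\kappa_2$, the density of $x_\tau$ at its realized value is $\sigma^{d-n}p(\xi_\tau)$, with $p$ as in Lemma 5. By that lemma and Markov's inequality, the event $p(\xi_\tau)>j$ is negligible.

Let $\Omega$ be the event that (12) holds, that $p(\xi_\tau)\le j$, and that $Q$ has conditional probability at least $\sigma^d/j$. Its complement is negligible, and for every Borel set $S$,
$$\mathsf P(\Omega,\ x_\tau\in S\mid\text{class})\le j^2\sigma^{-n}\operatorname{vol}S. \tag{13}$$
Call a path *good* if it lies in $\Omega$ and $\mathsf P(\Omega\mid\text{class})\ge0.9$. The other paths have probability at most $11\,\mathsf P(\Omega^c)$, so they are negligible.

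*Step 3: Most states have many good continuations.* The *root* of a path consists of the kicks, the inputs before time $0$, and $\xi_0$. It determines $x_0$. Call a root *rich* if it belongs to $j^{10}$ good paths with distinct launch cubes. We show that other roots are negligible.

Let $I$ be a window of $k=O(\log j)$ words centered at $\tau$. By (8), we can choose it so that the inputs $w_I$ in the window determine a point $z(w_I)$ within $\ell$ of the launch point. Put
$$q=\sup_y\mathsf P(|x_{\tau-1}-y|\le3\ell).$$
Lemma 5 gives $\mathbb E'q\le C\ell^{1/2}$.

If a path is good and its root is not rich, then $z(w_I)$ is within $\ell$ of one of fewer than $j^{10}$ cubes determined by the root. This condition involves only the root and $w_I$. If $\xi_0$ were uniform on $X$ and independent of the inputs and kicks, its probability would be at most $j^{10}q$.

The true joint law of the root and $w_I$ has density $p\operatorname{vol}X$ relative to that law, where $p$ is the conditional density of $\xi_0$. The window begins about $\sqrt j$ words after time $0$, so the second bound in Lemma 5 is $O(1)$. By Cauchy–Schwarz, the $\mathbb E'\mathsf P$-probability is at most $C(j^{10}\ell^{1/2})^{1/2}$, which tends to $0$.

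*Step 4: Many continuations meet exactly one active cube.* Say that a level-$j$ cube $B$ *touches* the points of $5B$. At most $6^n$ cubes touch any point.

For each rich root, select $j^{10}$ good paths with distinct launch cubes $B_i$, independently of the level-$j$ activations. Call the $i$th path *usable* if:

1. $B_i$ is active;
2. no other active cube touches its states $x_0,\dots,x_{\tau-1}$;
3. with conditional probability at least $0.9$, a random path in its class has none of $x_\tau,\dots,x_{2M}$ touched by an active cube other than $B_i$.

The number of paths satisfying condition 1 is binomial with mean $j^8$. For each $i$, conditions 2 and 3 are independent of condition 1. They fail with probability at most $CMj^{-2}\le C/j$, by a union bound and Markov's inequality. So the expected number satisfying condition 1 without being usable is at most $Cj^7$.

With probability at least $1-C/j$, a rich root therefore has at least $j^8/2$ usable paths. Call such a root *ready*. Within $\{f'\in\mathcal N\}$, and outside an event of $\mathbb P$-probability $o(1)$, the plant $f'$ and the activations satisfy
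$$\mathsf P(\text{the root is ready})\ge0.9. \tag{14}$$
Fix $f'$ and activations satisfying (14). Let $E_0\subset\mathcal M_0$ be the set of states $x_0$ of ready roots. Put $\varrho=\exp(-j^{3/4})$, and let $E$ be the closed $\varrho$-neighborhood of $E_0$. The coefficients $\zeta'_{j,B,u}$ have not been used, so they are still independent and uniform.

*Step 5: Each usable path has a large target.* For a usable path, let $S_i$ be the set of points within $\sigma$ of its cube $Q$ that have the following property. Some concatenation of words of $\mathcal W$, of length $2M-\tau$, drives $f'$ from the point to within $\varrho/2$ of $E_0$, staying in $\mathcal M_0$ and touched by no active cube.

Draw a random path in the class of the usable path. Each of the following has conditional probability at least $0.9$.

- The path lies in $\Omega$. Its launch point is within $C\sigma$ of $B_i$, so (12) shows that $B_i$ touches none of $x_\tau,\dots,x_{2M}$.
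- No other active cube touches these states, by condition 3.
- The state $x_{2M}$ is within $\varrho/2$ of $E_0$.

To verify the last item, form a second path. Its inputs on $[-M,M)$ are the first path's inputs on $[M,3M)$, its first kick is $\kappa_2$, and its other data are drawn afresh. It has law $\mathsf P$ and is independent of the class. By (14), its state at time $0$ is in $E_0$ with probability at least $0.9$. By (8), this state is within $C\lambda^M\le\varrho/2$ of $x_{2M}$.

All three events hold with probability at least $0.7$, and then $x_\tau\in S_i$. Hence (13) gives
$$\operatorname{vol}S_i\ge0.7\,\sigma^nj^{-2}. \tag{15}$$

*Step 6: Every state of $E$ returns.* Let $\Lambda\ge1$ bound the Lipschitz constants of plants within $2\rho$ of $f^0$. Choose a $(\varrho\Lambda^{-2M}/4)$-net in $E$ with at most $e^{Cj}$ points. For a net point $x$, choose a ready root whose state $x_0$ is within $2\varrho$ of $x$.

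Drive $g$ from $x$ with the inputs of the $i$th usable path. We have $2\varrho\Lambda^\tau\le\sigma\ll\ell$. By condition 2 and (12), the trajectory meets no active bump before time $\tau-1$. At that time it meets only $\phi_{B_i}$, which equals $1$ there. Its state at time $\tau$ is therefore
$$y_i+a_j\zeta'_{j,B_i,u},$$
where $u$ is the last input and $y_i$ is a fixed point within $3\sigma$ of $Q$.

Every point of $S_i$ is within $5\sigma<a_j$ of $y_i$. By (15), the state lands in $S_i$ with probability at least $j^{-2}/C$. These events are independent because the $B_i$ are distinct. The probability that all usable paths fail for some net point is thus at most $e^{Cj-j^6/C}$, which tends to $0$.

After landing in $S_i$, follow the word in its definition. Along this trajectory $g=f'$. So every net point is driven within $\varrho/2$ of $E_0$ in $2M$ steps. Any point of $E$ can use the word of its nearest net point. It then stays in $\operatorname{int}\mathcal M$ and ends within $3\varrho/4$ of $E_0$, hence in $\operatorname{int}E$.

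By (W1), the cost is below $2Mv$. The codebook $\mathcal W^{2j}$ has at most $e^{2MR}$ words. Thus $g\in\mathcal A$, and we have proved
$$\mathbb P(f'\in\mathcal N,\ g\notin\mathcal A)\to0\qquad(j\to\infty).$$
The plant $g$ does not depend on $j$. If $g\in\mathcal N$, then $f'\in\mathcal N$ for all large $j$. Fatou's lemma gives (11). ∎

### D. Proof of Theorem 3

*Ordering.* Let $m$ be feasible for the average-cost design. Summing its constraints shows that every row it uses sums to one. For $s>\operatorname{spr}L_\beta$, the vector $y=\sum_{t\ge0}s^{-t}L_\beta^t\mathbf 1$ is positive and satisfies $L_\beta y\le sy$. On the support of $m$, Jensen's inequality gives
$$-\beta c(z_i,u)+(A_u\log y)(i)\le\log s+\log y(i).$$
Averaging with respect to $m$ cancels the terms in $y$, so $V_b^{\rm eig}\le V_b^{\rm avg}$. Averaging (7) under a stationary law of the closed-loop chain on $\mathcal I$ gives $V_b^{\rm avg}\le V_b^{\rm wc}$.

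*Lower bound.* For fixed inputs, the chain (2) can be realized as follows. Draw a uniform point in the current cell and subtract an independent dither error to obtain $x_t\in\mathcal M$. Apply $f_{u_t}$, add another error, and record the cell. Stop if that cell is outside the dictionary.

Then $x_{t+1}=f_{u_t}(x_t)+e'+e^\circ-e$, where $|e^\circ|\le\delta_b$ and $e$ is independent of everything drawn earlier. The conditional density of $x_{t+1}-f_{u_t}(x_t)$ is therefore at most $(1+2\delta_b/\epsilon)^n$ times that of $e'+e''$. Here $e''$ is independent and uniform on the centered cube of side $\epsilon+2\delta_b$.

The dominating noise is independent of the state, and $x_0$ has density at most $\epsilon^{-n}$. Condition on the dominating noise sequence, and apply (9) and Lemma 2 to the translated maps. For every $\gamma>0$ and all large $b$,
$$(L_\beta^T\mathbf 1)(i)\le C\epsilon^{-n}e^{\gamma T}\sum_{w\in\mathcal U^T}\exp\Big(-\sum_{t<T}(\chi+\beta\bar c)(\mathcal S^t\mathbf u_w)\Big).$$
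Hence $\limsup_b\log\operatorname{spr}L_\beta\le P(\beta)$ for each $\beta$. This gives $\liminf_bV_b^{\rm eig}\ge V_{\mathcal K}$.

*Upper bound.* Let $v>V^\star$, and take $E,H$ as in (3). Let $\Lambda-1$ bound the Lipschitz constants of $f$. Choose a finite $\rho$-net $\{x_0^a\}$ of $E$, with trajectories $(x_t^a,u_t^a)$ satisfying (3) with uniform margins.

Let $B_t^a$ be the closed ball of radius $\rho\Lambda^t$ about $x_t^a$, and let $c_t^a=\max_{B_t^a}c(\cdot,u_t^a)$. For small $\rho$, these balls lie in $\operatorname{int}\mathcal M$, with $B_H^a\subset E$ and $\sum_tc_t^a\le vH$.

Let $\mathcal I$ consist of the cells whose centers lie in some $B_t^a$ with $t<H$. Define
$$\Psi(i)=\min\Big\{\sum_{s=t}^{H-1}(c_s^a-v):\ z_i\in B_t^a,\ t<H\Big\},$$
and set $\mathsf u(i)=u_t^a$ for a minimizing pair. For large $b$, every possible successor cell belongs to the dictionary and has its center in $B_{t+1}^a$. If $t+1<H$, (7) follows directly. If $t+1=H$, the center lies in some $B_0^{a'}$, so $\Psi\le0$ there and (7) holds again. Thus $V_b^{\rm wc}\le v$. Convergence for almost every plant now follows from Theorem 2.

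*The true closed loop.* Almost surely, every measurement lies in the interior of a grid cell, and every dither error lies in the interior of its range. Any realized transition from a cell of $\mathcal I$ then occurs for an open set of $(x,e,e')$. It therefore has positive probability in the data.

By induction, the measurements remain in cells of $\mathcal I$, the state remains in $\mathcal M$, and (7) holds at every step. Summing (7) bounds the long-run average cost by $V_b^{\rm wc}$ plus the modulus of continuity of $c$ at $\epsilon+\delta_b$. ∎

## References

[1] S. Ataei, D. Maity, and D. Goswami, "Koopman meets limited bandwidth: Effect of quantization on data-driven linear prediction and control of nonlinear systems," arXiv:2501.07714, 2025.

[2] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Sci.*, vol. 25, 2015.

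[3] M. Korda and I. Mezić, "Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control," *Automatica*, vol. 93, 2018.

[4] S. Peitz and S. Klus, "Koopman operator-based model reduction for switched-system control of PDEs," *Automatica*, vol. 106, 2019.

[5] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[6] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] A. Da Silva and C. Kawan, "Invariance entropy of hyperbolic control sets," *Discrete Contin. Dyn. Syst.*, vol. 36, 2016.

[9] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

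[10] D. F. Delchamps, "Stabilizing a linear system with quantized state feedback," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[11] F. Fagnani and S. Zampieri, "Stability analysis and synthesis for scalar linear systems with a quantized feedback," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[12] N. Saldi, S. Yüksel, and T. Linder, "On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces," *Math. Oper. Res.*, vol. 42, 2017.

[13] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[14] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[15] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[16] A. Eizenberg, Y. Kifer, and B. Weiss, "Large deviations for $\mathbb Z^d$-actions," *Commun. Math. Phys.*, vol. 164, 1994.

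[17] E. Todorov, "Linearly-solvable Markov decision problems," *Adv. Neural Inf. Process. Syst.*, vol. 19, 2006.

[18] F. Jelinek, "Tree encoding of memoryless time-discrete sources with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[19] B. Derrida and H. Spohn, "Polymers on disordered trees, spin glasses, and traveling waves," *J. Stat. Phys.*, vol. 51, 1988.

[20] Y. Peres and B. Solomyak, "Absolute continuity of Bernoulli convolutions, a simple proof," *Math. Res. Lett.*, vol. 3, 1996.

[21] K. Simon, B. Solomyak, and M. Urbański, "Invariant measures for parabolic IFS with overlaps and random continued fractions," *Trans. Amer. Math. Soc.*, vol. 353, 2001.

[22] M. Tsujii, "Fat solenoidal attractors," *Nonlinearity*, vol. 14, 2001.

[23] C. G. Moreira and J.-C. Yoccoz, "Stable intersections of regular Cantor sets with large Hausdorff dimensions," *Ann. of Math.*, vol. 154, 2001.

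[24] C. G. Moreira and W. L. L. R. Silva, "On the geometry of horseshoes in higher dimensions," arXiv:1210.2623, 2012.

[25] D.-J. Feng and Z. Feng, "Typical self-affine sets with non-empty interior," *Asian J. Math.*, vol. 27, 2023.

[26] M. Blank and G. Keller, "Random perturbations of chaotic dynamical systems: Stability of the spectrum," *Nonlinearity*, vol. 11, 1998.

[27] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Trans. Autom. Control*, vol. 62, 2017.

*Correction:* In the converse (Appendix C, part 1), the citation of fact (F2) should read (F3).
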